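\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\dbR{\mathbb R}\def\dbC{\mathbb C}\def\dbS{\mathbb S}\def\dbE{\mathbb E}
\def\dbT{\mathbb T}\def\dbF{\mathbb F}
\def\cA{\mathcal A}\def\cF{\mathcal F}\def\cI{\mathcal I}\def\cJ{\mathcal J}
\def\cK{\mathcal K}\def\cL{\mathcal L}\def\cM{\mathcal M}\def\cN{\mathcal N}
\def\cR{\mathcal R}\def\cW{\mathcal W}\def\cX{\mathcal X}
\def\hA{\widehat A}\def\hB{\widehat B}\def\hC{\widehat C}\def\hD{\widehat D}
\def\Th{\Theta}\def\e{\varepsilon}\def\ii{\mathrm i}
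\allowdisplaybreaks

\title{\bf Forward-Backward Stochastic Linear-Quadratic Optimal Controls over Long Horizons: Stationary Equilibria and Chaotic Riccati Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear-quadratic control of a decoupled forward-backward stochastic differential equation is time-inconsistent. Its equilibrium strategy is given by a non-symmetric equilibrium Riccati equation (ERE), which is known to be solvable on each finite horizon. We study growing horizons, for constant coefficients and positive weights. First, the equilibrium values stay bounded for every choice of backward system and weights if and only if the forward system is controllable. The same condition is equivalent to solvability of the algebraic ERE for every such choice. Second, for a controllable forward system and a stable backward system, the infinite-horizon problem has a stationary equilibrium, also under non-integrable subexponential discounting. Stabilizability is not enough. Third, finite-horizon equilibria need not converge, and can be as complicated as any smooth flow. For every controllable forward system, even the scalar system $\dot X=u$, and every smooth flow on a closed manifold, we construct a stable backward system and positive definite weights whose ERE reproduces that flow on an attracting invariant manifold, up to a rescaling of time, one additional rotating angle and an arbitrarily small $C^1$ error.
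\end{abstract}

\section{Introduction}

Throughout the paper, $W(\cdot)$ is a scalar Brownian motion on a complete probability space, and $\dbF$ is the augmentation of the filtration that it generates. For $0\le t<T$, we study the controlled forward-backward stochastic differential equation
\begin{equation}\label{state}
\begin{cases}
dX=(AX+Bu)\,ds+(CX+Du)\,dW,\\
dY=-(\hA X+\hB u+\hC Y+\hD Z)\,ds+Z\,dW,\\
X(t)=x,\qquad Y(T)=HX(T).
\end{cases}
\end{equation}
Here $X$, $u$ and $Y$ take values in $\dbR^n$, $\dbR^k$ and $\dbR^m$. Writing $S[x]=\langle Sx,x\rangle$, the cost functional is
\begin{equation}\label{cost}
\cJ(t,x;u)=\frac12\dbE_t\Big\{\int_t^T\big(Q[X]+R[u]+M[Y]+N[Z]\big)ds+G_1[X(T)]+G_2[Y(t)]\Big\}.
\end{equation}
All matrices are constant. We call $(A,B,C,D)$ the \emph{plant}, $(\hA,\hB,\hC,\hD)$ the \emph{backward system}, $(Q,R,M,N,G_2)$ the \emph{weights}, and $(G_1,H)$ the \emph{terminal data}.

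\medskip
\noindent{\bf Problem (FBSLQ).} Minimize \eqref{cost} over all square-integrable $\dbF$-progressively measurable controls.
\medskip

Wang, Yong and Zhou \cite{WYZ} showed that the backward component makes this problem time-inconsistent. One therefore looks for a \emph{closed-loop equilibrium strategy}: a bounded matrix function $\Th(\cdot)$ such that, for all $t$, $x$ and $v$,
\begin{equation}\label{spike}
\liminf_{\e\downarrow0}\frac{\cJ(t,x;u^\e)-\cJ(t,x;u^0)}{\e}\ge0,
\qquad u^\e=\Th X^\e+v\chi_{[t,t+\e)},
\end{equation}
where $X^\e$ is the state under $u^\e$. L\"u and Ma \cite{LM} characterized these strategies by a non-symmetric equilibrium Riccati equation (ERE, for short). L\"u, Ma and Wang \cite{LMW} proved its well-posedness in all dimensions by estimating the equilibrium value function. Their bound grows exponentially with $T$.

In classical linear-quadratic theory, finite-horizon solvability is only the first step. If the plant is stabilizable and $Q,R>0$, the solution of the Riccati equation stays bounded as $T\to\infty$, the algebraic Riccati equation has a stabilizing solution, and the former converges to the latter \cite{Kalman,Wonham,SY}. We ask which of these three statements remain true for forward-backward systems.

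Related questions are old in macroeconomics. There, time-consistent policies for discrete-time models with forward-looking variables are computed by iterating a Riccati-type recursion backward, without a guarantee of convergence \cite{OS,Sod}, and stationary equilibria need not be unique \cite{BK}. For purely forward systems, stationary equilibria were recently obtained by Chen, Lou and Wang \cite{CLoW} for a moving horizon and a stabilizable plant, and by Chen, Li and Wang \cite{CLiW} for a stable plant and a class of discount functions that includes the non-integrable ones. For discrete-time games, Salizzoni, Hall and Kamgarpour \cite{SHK} observed cycles and bounded non-convergent orbits numerically. We know of no earlier long-horizon result for the ERE of Problem (FBSLQ).

We need some notation. Let $\dbS^n$ be the space of symmetric matrices and $\dbS^n_+$ its positive semi-definite cone. A pair $[F,G]$ is \emph{stable} if the operator $U\mapsto UF+F^\top U+G^\top UG$ on symmetric matrices is Hurwitz. This is mean-square exponential stability of $dX=FXds+GXdW$. For $\Th\in\dbR^{k\times n}$, put
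\[
A_\Th=A+B\Th,\quad C_\Th=C+D\Th,\quad \hA_\Th=\hA+\hB\Th,\quad
\cL_\Th U=UA_\Th+A_\Th^\top U+C_\Th^\top UC_\Th.
\]
We call $\Th$ a \emph{stabilizer} if $[A_\Th,C_\Th]$ is stable, and the plant \emph{stabilizable} if a stabilizer exists. The backward system is \emph{stable} if $[\hC,\hD]$ is stable. Our assumptions are as follows.

\medskip
\noindent{\bf (H1)} $Q>0$, $R>0$, and $M,N,G_2\ge0$.

\smallskip
\noindent{\bf (H2)} At least one of the following holds: $G_2>0$; $M>0$; the backward system is stable.

\begin{definition}\label{def-c}
The plant is \emph{controllable} if $\dbR^n$ is the only subspace $S\subset\dbR^n$ such that
\begin{equation}\label{inv}
x\in S,\quad u\in\dbR^k,\quad Cx+Du\in S\qquad\Longrightarrow\qquad Ax+Bu\in S.
\end{equation}
\end{definition}

The smallest such $S$ is found in at most $n$ steps, starting from $\{0\}$. For $C=D=0$, controllability is Kalman's rank condition. In general it is a dual form of the invariant-subspace criterion for approximate controllability in \cite{BQT,Goreac}. We use only the algebraic form \eqref{inv}.

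In the time-to-go $\tau=T-s$, the ERE is the following autonomous equation for $P=(P_1,P_2)$ in $\cX=\dbS^n_+\times\dbR^{m\times n}$:
\begin{equation}\label{ERE}
\begin{cases}
\dot P_1=\cF_1(P):=\cL_\Th P_1+L(\Th,P_2),\\
\dot P_2=\cF_2(P):=P_2A_\Th+\hA_\Th+\hC P_2+\hD P_2C_\Th,\\
P(0)=(G_1,H).
\end{cases}
\end{equation}
Here $L(\Th,P_2)=Q+\Th^\top R\Th+P_2^\top MP_2+C_\Th^\top P_2^\top NP_2C_\Th$, and the \emph{gain} is
\begin{equation}\label{gain}
\begin{gathered}
\Th=\Th(P)=-(R+D^\top\Sigma D)^{-1}\big\{B^\top V+D^\top\Sigma C+(\hB+\hD P_2D)^\top G_2P_2\big\},\\
\Sigma=P_1+P_2^\top NP_2,\qquad V=P_1+P_2^\top G_2P_2.
\end{gathered}
\end{equation}
The equilibrium strategy for the horizon $T$ is $s\mapsto\Th(P(T-s))$, and its value at $(0,x)$ is $\frac12V(T)[x]$; see \cite{LM,LMW}. Under (H1)--(H2), solutions exist for all $\tau\ge0$ (Proposition \ref{global}). The \emph{algebraic ERE} is the equation $\cF_1(P)=0$, $\cF_2(P)=0$ for the rest points of \eqref{ERE}.

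We also consider the infinite horizon, where we allow discounting.

\medskip
\noindent{\bf (H3)} The function $w:[0,\infty)\to(0,1]$ is continuous and non-increasing, $w(0)=1$, $\int_0^\infty w(r)dr=\infty$, and $r^{-1}\log w(r)\to0$ as $r\to\infty$.
\medskip

This covers $w\equiv1$, the hyperbolic discount $(1+r)^{-1}$, and $w(r)=a+(1-a)e^{-r}$ with $0<a<1$. Suppose that the backward system is stable. If $X$ and $u$ are square-integrable on $[t,\infty)\times\Omega$, then the backward equation in \eqref{state}, without terminal condition, has a unique square-integrable adapted solution on $[t,\infty)$; see \cite{SYZ}. {\bf Problem (FBSLQ)$_\infty$} has the cost
\begin{equation}\label{cost-inf}
\cJ(t,x;u)=\frac12\dbE_t\Big\{\int_t^\infty w(s-t)\big(Q[X]+R[u]+M[Y]+N[Z]\big)ds+G_2[Y(t)]\Big\}.
\end{equation}

\begin{definition}
A \emph{stationary equilibrium} is a stabilizer $\Th$ that satisfies \eqref{spike} for the cost \eqref{cost-inf}.
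\end{definition}

For $w\equiv1$, the stationary equilibria are exactly the gains of the rest points in $\cX$ (Proposition \ref{verif}). Two examples show that the classical theory does not carry over. In both, $w\equiv1$, the backward system is stable, and all matrices that are not listed are zero.

\begin{example}[No stationary equilibrium]\label{ex1}
Let $n=2$, $k=m=1$, and
\[
A={\rm diag}(0,-1),\quad B=(1,0)^\top,\quad \hA=(10,1),\quad\hB=6,\quad\hC=-1,\quad Q=5I,\quad R=M=1.
\]
The plant is stabilizable. Suppose that $P\in\cX$ is a rest point. Let $(v,h)$ be the first row of $P_1$, and let $P_2=(p,q)$. Then
\[
v^2=5+p^2,\qquad (1+v)p=10-6v,\qquad (1+v)h=pq,\qquad (p+6)h+2q=1.
\]
The first two equations give $(v-3)\{v^3+5(v^2-5v+7)\}=0$. Since $v\ge0$, we get $v=3$ and $p=-2$. The last two equations become $4h+2q=0$ and $4h+2q=1$, a contradiction.
\end{example}

\begin{example}[No convergence]\label{ex2}
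Let $n=k=1$, $m=2$, $\mu=0.99$, and
\[
B=R=1,\quad Q=1-\mu,\quad \hA=\begin{pmatrix}0\\1\end{pmatrix},\quad
\hC=\begin{pmatrix}0&1\\-18&-1\end{pmatrix},\quad M[y]=\mu(70y_1-50y_2)^2.
\]
The ERE is $\dot v=1-\mu-v^2+M[p]$, $\dot p=(\hC-vI)p+\hA$, with gain $-v$. At a rest point,
\[
v^2=1-\mu+\mu r(v)^2,\qquad r(v)=\frac{70-50v}{v^2+v+18}.
\]
We have $r(1)=1$, and $r(v)>1$ for $0\le v<1$. For $v>1$ we have $-v<r(v)<1$, because
$v^3+v^2-32v+70=(v-3)^2(v+6)+v^2-5v+16>0$. Hence $v=1$ gives the only rest point in $\cX$. The characteristic polynomial of the linearization there is
\[
(s^2+3s+20)\Big(s+2+2\mu\frac{1-r(1+s)}s\Big)=s^3+5s^2+(26+2\mu)s+40+106\mu.
\]
Since $5(26+2\mu)<40+106\mu$, one root is negative and two have positive real part. So the solutions that converge to the rest point lie on a curve. By Theorem \ref{Th1} and Lemma \ref{observe} below, the gain has no limit for almost all terminal data, although the stationary equilibrium is unique.
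\end{example}

Two features of \eqref{ERE} lie behind these examples.

\smallskip
1. {\bf No comparison principle.} An equilibrium does not minimize the cost, so its value cannot be bounded by the cost of a stabilizer. We show instead that $V$ is a subsolution of the classical Riccati equation of a plant with shifted drift and amplified noise. Controllability survives these changes, while stabilizability need not.

\smallskip
2. {\bf The backward dimension is free.} Classical non-symmetric Riccati equations come from linear flows on a Grassmann manifold, which severely restricts their dynamics \cite{Shayman}. In \eqref{ERE}, the rows of $P_2$ act as filters of the gain, and $M$ feeds their products back into it. We tune these filters to different frequencies, so that a single scalar channel carries many signals.

\smallskip
Our main results are the following.

\begin{theorem}\label{Th1}
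For a given plant, the following statements are equivalent.
\begin{itemize}
\item[(i)] The plant is controllable.
\item[(ii)] For every $m$, and all backward systems and weights satisfying (H1)--(H2), the ERE has a compact global attractor in $\cX$, that is, a compact invariant set that attracts every bounded set.
\item[(iii)] For all such data and all $(G_1,H)\in\cX$, we have $\sup_{T>0}|V(T)|<\infty$.
\item[(iv)] For all such data, the algebraic ERE has a solution in $\cX$.
\end{itemize}
The gain of every solution in (iv) is a stabilizer. If $C=D=0$, then (i) already follows from (iii) restricted to stable backward systems.
\end{theorem}

\begin{theorem}\label{Th2}
Let (H1) and (H3) hold, let the plant be controllable, and let the backward system be stable. Then the set of stationary equilibria of Problem (FBSLQ)$_\infty$ is non-empty and compact.
\end{theorem}

The third theorem describes what the attractor in Theorem \ref{Th1} can contain. Let $\dbT=\dbR/2\pi\mathbb Z$. Normally attracting manifolds are defined in Subsection \ref{sub-nhim}; in particular, they attract all nearby solutions.

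\begin{theorem}\label{Th3}
Fix any controllable plant and any $Q,R>0$. Let $f$ be a smooth vector field on a compact manifold $\cM$ without boundary, and let $\e>0$. Then there exist a dimension $m$, a stable backward system with $\hD=0$, positive definite weights $M,N,G_2$, and constants $c,\omega>0$ with the following property. The ERE has a normally attracting invariant manifold in the interior of $\cX$, $C^1$-diffeomorphic to $\cM\times\dbT$, on which it takes the form
\begin{equation}\label{normal}
\dot\zeta=c\{f(\zeta)+e_1(\zeta,\phi)\},\qquad \dot\phi=\omega+c\,e_2(\zeta,\phi),\qquad \|(e_1,e_2)\|_{C^1(\cM\times\dbT)}<\e.
\end{equation}
This property persists under small perturbations of all coefficients and weights.
\end{theorem}

\begin{corollary}\label{chaos}
For every controllable plant and all $Q,R>0$, there is a non-empty open set of stable backward systems and positive definite $M,N,G_2$, in some dimension $m$, for which the following holds. The ERE has an attracting invariant manifold on which the flow has positive topological entropy and every orbit has a positive Lyapunov exponent. For all terminal data near this manifold, the initial equilibrium gain $\Th(P(T))$ has no limit as $T\to\infty$.
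\end{corollary}

\begin{remark}
The data in Theorem \ref{Th3} satisfy all the assumptions of \cite{LMW}. The dimension $m$ depends on $f$ and $\e$, the manifold we construct has small diameter, and we do not know whether the angle $\phi$ can be removed for a fixed plant. In Theorem \ref{Th1}, apart from its last sentence, the necessity of controllability is proved with backward systems that may be unstable. Example \ref{ex1} shows that stabilizability cannot replace controllability in Theorem \ref{Th2}.
\end{remark}

\begin{remark}
The idea of differentiating $V$ is due to \cite{LMW}. For forward systems, a priori bounds for Riccati subsolutions are combined with fixed point theorems in \cite{CLoW,CLiW}, and the role of $\int w=\infty$ was identified in \cite{CLiW}. Theorem \ref{Th3} follows the tradition of realizing prescribed dynamics on invariant manifolds of competitive systems \cite{Smale}, parabolic equations \cite{Polacik}, delay equations \cite{FM} and learning dynamics \cite{AFP}. Circuits built from quadratic gates appear in \cite{Tao}.
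\end{remark}

The paper is organized as follows. Section \ref{sec2} collects the tools. Section \ref{sec3} derives estimates that are uniform in the horizon and proves Theorem \ref{Th1}. Section \ref{sec4} proves Theorem \ref{Th2}. Section \ref{sec5} proves Theorem \ref{Th3} and Corollary \ref{chaos}.

\section{Preliminary results}\label{sec2}

\subsection{Some useful lemmas}

The first lemma follows from the stochastic representation of Lyapunov equations \cite[Chapter 6, Lemma 7.3]{YZ}.

\begin{lemma}\label{comp}
Let $F(\cdot),G(\cdot)$ be continuous, and let $U(\cdot)$ be Lipschitz and symmetric on $[\tau_0,\tau_1]$. Suppose that $U(\tau_0)\ge0$ and $\dot U\ge UF+F^\top U+G^\top UG+aI$ almost everywhere, where $a\ge0$. Then $U\ge0$. If $a>0$, then $U(\tau)>0$ for $\tau>\tau_0$.
\end{lemma}

We also use the following standard facts \cite{SY}. Let $\cL U=UF+F^\top U+G^\top UG$ with constant $F,G$. Then $e^{r\cL}$ preserves order for $r\ge0$. The pair $[F,G]$ is stable if and only if $\cL U<0$ for some $U>0$, and if and only if $[F^\top,G^\top]$ is stable. In that case $-\cL^{-1}=\int_0^\infty e^{r\cL}dr$, so that
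\begin{equation}\label{maxp}
\cL U\ge0\quad\Longrightarrow\quad U\le0.
\end{equation}
For $Q,R>0$, the classical Riccati operator is defined on $\dbS^n_+$ by
\[
\cR(\Pi)[x]=\min_u\big\{2\langle\Pi x,Ax+Bu\rangle+\Pi[Cx+Du]+Q[x]+R[u]\big\}.
\]
Its derivative at $\Pi$ is $\cL_K$, where $u=Kx$ is the minimizer. The solution of $\dot\Pi=\cR(\Pi)$, $\Pi(0)=0$, is global and non-decreasing. It is bounded if and only if the plant is stabilizable. Its limit is then positive definite and solves $\cR(\Pi)=0$, and the corresponding $K$ is a stabilizer.

\begin{lemma}\label{robust}
Let the plant be controllable and let $\lambda>0$. Put
\[
\cL^\lambda_KU=UA_K+A_K^\top U+\lambda U+\lambda C_K^\top UC_K.
\]
Then the plant is stabilizable, and there exist $K$ and $\Pi>0$ such that $\cL_K^\lambda\Pi+I+K^\top K=0$.
\end{lemma}

\begin{proof}
Take $Q=I$ and $R=I$ above, and suppose that $\Pi(\tau)$ is unbounded. Along a sequence, $\Pi(\tau)/|\Pi(\tau)|\to\Pi_*\ge0$ with $\Pi_*\neq0$. Since $\cR(\Pi(\tau))\ge0$, the quadratic form
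\[
(x,u)\mapsto2\langle\Pi_*x,Ax+Bu\rangle+\Pi_*[Cx+Du]
\]
is non-negative. It vanishes at any $(x,u)$ for which $x$ and $Cx+Du$ lie in $S=\ker\Pi_*$. Its gradient in $x$, which equals $2\Pi_*(Ax+Bu)$ at such a point, must vanish too. Thus the proper subspace $S$ satisfies \eqref{inv}, a contradiction. Hence the plant is stabilizable.

The plant $(A+\frac\lambda2I,B,\sqrt\lambda C,\sqrt\lambda D)$ has the same subspaces \eqref{inv}, so it is stabilizable as well. Its algebraic Riccati equation gives $\Pi$ and $K$.
\end{proof}

\begin{lemma}\label{Gamma}
Under (H1)--(H2), there exist $\alpha>0$ and $\Gamma\in\dbS^m_+$ such that $\Gamma+G_2>0$ and, for all $x,u,y,z$,
\begin{equation}\label{LMI}
\alpha\Gamma[y]+2\langle\Gamma y,\hA x+\hB u+\hC y+\hD z\rangle-\Gamma[z]\le Q[x]+R[u]+M[y].
\end{equation}
If the backward system is stable, we may in addition require
\begin{equation}\label{LMI0}
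\Gamma>0,\qquad 2\langle\Gamma y,\hC y+\hD z\rangle\le\Gamma[z]\quad\text{for all }y,z.
\end{equation}
\end{lemma}

\begin{proof}
For $\Xi>0$ and $\Gamma_0=\Xi^{-1}$, maximization over $z$ gives
\begin{equation}\label{maxz}
2\langle\Gamma_0y,\hC y+\hD z\rangle-\Gamma_0[z]\le(\hC\Xi+\Xi\hC^\top+\hD\Xi\hD^\top)[\Gamma_0y].
\end{equation}
If the backward system is stable, choose $\Xi$ so that the right side is negative definite. For small $\alpha$, Young's inequality bounds the left side of \eqref{LMI}, with $\Gamma_0$ in place of $\Gamma$, by a multiple of $|x|^2+|u|^2$. A small positive multiple of $\Gamma_0$ then has all the required properties. If $M>0$, use \eqref{maxz} with $\Xi=I$, and take $\alpha=1$ and $\Gamma$ a small positive multiple of $I$. If $G_2>0$, one can take $\Gamma=0$.
\end{proof}

\subsection{An auxiliary family of backward systems}\label{sub-filter}

Suppose that the plant is stabilizable and that there is $b\in\dbR^k$ with
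\begin{equation}\label{beta}
Db=0,\qquad \beta:=Bb,\qquad|\beta|=1.
\end{equation}
Every controllable plant has such a $b$, since otherwise $S=\{0\}$ would satisfy \eqref{inv}. Let $V_0>0$ solve the classical equation $\cR(V_0)+\beta\beta^\top=0$, and let $\Th_0$ be its stabilizing gain. Put $F=A_{\Th_0}$ and $\xi=b^\top R(\Th_0X-u)$. We use backward systems that consist of one real component
\begin{equation}\label{Y0}
dY_0=-\{\gamma(\beta^\top X-Y_0)-\beta^\top(AX+Bu)\}\,ds+Z_0\,dW,\qquad\gamma>0,
\end{equation}
and finitely many \emph{filters}
\begin{equation}\label{Yj}
dY_j=-(\lambda_jY_j+g_j\xi)\,ds+Z_j\,dW,\qquad{\rm Re}\,\lambda_j<0.
\end{equation}
A filter may be real or complex; a complex filter counts as two real components. Such a backward system has $\hD=0$ and is stable.

Take $N=G_2=0$, and write the components of $P_2x$ as $p_0^\top x$ and $p_j^\top x$. The symbol $\top$ never includes complex conjugation. Multiplying \eqref{gain} on the left by $b^\top(R+D^\top P_1D)=b^\top R$ gives $b^\top R\Th=-\beta^\top P_1$. Likewise $b^\top R\Th_0=-\beta^\top V_0$. Hence the ERE becomes
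\begin{equation}\label{filterERE}
\begin{cases}
\dot P_1=\cR(P_1)+P_2^\top MP_2,\\
\dot p_0=(A_\Th^\top-\gamma I)(p_0-\beta),\\
\dot p_j=(A_\Th^\top+\lambda_jI)p_j+g_j(P_1-V_0)\beta.
\end{cases}
\end{equation}
Here $\Th$ is a smooth function of $P_1$ alone, equal to $\Th_0$ at $V_0$.

\subsection{Normally attracting manifolds}\label{sub-nhim}

Let $\varphi_t$ be the flow of a vector field on a Riemannian manifold. A compact invariant $C^1$ submanifold $\cN$ without boundary is \emph{normally attracting} if there are constants $0\le a_1<a_2$ and $a_0\ge1$ such that, for all $z\in\cN$ and $t\ge0$,
\begin{align*}
|D\varphi_t(z)v|&\ge a_0^{-1}e^{-a_1t}|v|&&\text{for }v\in T_z\cN,\\
{\rm dist}\big(D\varphi_t(z)v,T_{\varphi_t(z)}\cN\big)&\le a_0e^{-a_2t}|v|&&\text{for all }v.
\end{align*}
For a diffeomorphism, $t$ is an integer. The definition does not depend on the metric.

We recall the persistence theorem \cite{F71}, \cite[Theorem 4.1]{HPS}. Such a manifold attracts a neighborhood of itself. Every sufficiently $C^1$-close vector field, or diffeomorphism, has a normally attracting manifold $\cN'$, which tends to $\cN$ in $C^1$ as the perturbation tends to zero. Moreover, $\cN'$ contains every invariant set of the perturbed system that lies in a fixed neighborhood of $\cN$.

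\begin{definition}
Let $f$ be a smooth vector field on a compact manifold $\cM$ without boundary. A smooth vector field $g$ \emph{realizes $f$ within $\e$} if it has a normally attracting manifold $\cN$, and there is a smooth map $\pi$ from a neighborhood of $\cN$ to $\cM$, such that $\pi|_\cN$ is a $C^1$ diffeomorphism onto $\cM$ and
\[
\big\|(D\pi\,g)\circ(\pi|_\cN)^{-1}-f\big\|_{C^1(\cM)}<\e.
\]
We call $\pi$ the \emph{readout}.
\end{definition}

\begin{lemma}\label{ops}
Suppose that $g$ realizes $f$ within $\e$, with manifold $\cN$ and readout $\pi$.
\begin{itemize}
\item[(i)] Every smooth field that is sufficiently $C^1$-close to $g$ near $\cN$ realizes $f$ within $\e$, with the same readout.
\item[(ii)] Consider a system $\dot x=g_1(x,y,\eta)$, $\eta\dot y=g_2(x,y,\eta)$, with $g_1,g_2$ smooth up to $\eta=0$. Suppose that, near $\cN$, there is a smooth $y_0(x)$ such that at $(x,y_0(x),0)$ we have $g_1=g(x)$, $g_2=0$, and $\partial_yg_2$ is Hurwitz. Then for small $\eta>0$ the system realizes $f$ within $\e$, with readout $(x,y)\mapsto\pi(x)$.
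\item[(iii)] Let $J$ be a skew-symmetric matrix with $e^{2\pi J}=I$. Suppose that $g$ is the average of a polynomial field $g_0$:
\[
g=\frac1{2\pi}\int_0^{2\pi}g_\theta\,d\theta,\qquad g_\theta(z)=e^{-\theta J}g_0(e^{\theta J}z).
\]
Suppose also that $f$ is defined on a product $\cM\times\dbT$ and that $D\pi(z)Jz=(0,1)$ near $\cN$. Then, for large $\omega\in2\pi\mathbb N$, the field $\omega Jz+g_0(z)$ realizes $f+(0,\omega)$ within $\e$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By the persistence theorem, $(\pi|_{\cN'})^{-1}\to(\pi|_\cN)^{-1}$ in $C^1$. Hence the induced fields converge in $C^1$, and the strict inequality is preserved.

(ii) By Fenichel's theorem \cite[Theorem 9.1]{F79}, over a compact neighborhood of $\cN$ there is a locally invariant manifold $y=y_\eta(x)$, with $y_\eta\to y_0$ in $C^2$. Its normal directions are contracted at a rate of order $1/\eta$. The field $g_1(x,y_\eta(x),\eta)$ on it tends to $g$ in $C^1$. So the argument of (i) gives a manifold $\cN'$ that is normally attracting inside $\{y=y_\eta(x)\}$ and has error less than $\e$. On the full normal bundle of $\cN'$, the linearized flow is block triangular. Its diagonal blocks are the normal flow inside $\{y=y_\eta(x)\}$ and the fast flow. For small $\eta$, both decay at a rate larger than the tangential exponent $a_1$ of $\cN'$, and hence so does the triangular flow.

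(iii) Let $\varphi_t$ be the flow of $g$. It commutes with $e^{\theta J}$. For small $|\theta|$, the invariant set $e^{\theta J}\cN$ is close to $\cN$ and hence contained in it. Therefore $e^{\theta J}\cN=\cN$ for all $\theta$.

We use the usual averaging transformation. Put $h=\frac1{2\pi}\int_0^{2\pi}\theta g_\theta\,d\theta$. Since $\partial_\theta g_\theta=Dg_\theta\,Jz-Jg_\theta$, integration by parts gives $Dh\,Jz-Jh=g_0-g$. The substitution $z=y+\omega^{-1}h(y)$ therefore turns $\dot z=\omega Jz+g_0(z)$ into
\[
\dot y=\omega Jy+g(y)+r_\omega(y),
\]
where $r_\omega=O(\omega^{-1})$ in $C^1$ on every fixed ball. Let $\psi_t$ be the flow of this equation. Passing to the variable $e^{-\omega tJ}y$ shows that $e^{-\omega tJ}\psi_t\to\varphi_t$ in $C^1$ near $\cN$, uniformly for $t\in[0,1]$. In particular, $\psi_1\to\varphi_1$ along $\omega\in2\pi\mathbb N$. So $\psi_1$ has a normally attracting manifold $\cN'$ that tends to $\cN$.

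For $t\in[0,1]$, the set $\psi_t(\cN')$ is invariant under $\psi_1$ and is close to $e^{\omega tJ}\varphi_t(\cN)=\cN$. Hence it lies in $\cN'$. Thus $\cN'$ is invariant and normally attracting for the flow. Finally,
\[
D\pi(y)\,(\omega Jy+g+r_\omega)=(0,\omega)+D\pi(y)\,(g+r_\omega),
\]
and we conclude as in (i).
\end{proof}

\section{A priori estimates uniform in the horizon}\label{sec3}

\subsection{An absorbing region}

Assume (H1)--(H2). Take $\Gamma,\alpha$ from Lemma \ref{Gamma}, with \eqref{LMI0} if the backward system is stable. For $0<\theta\le1$, put
\[
E=P_2^\top\Gamma P_2,\qquad \cK_\theta=\{P\in\cX:\ P_1\ge\theta E\}.
\]
On $\cK_\theta$ we have $V\ge P_2^\top(\theta\Gamma+G_2)P_2$. Hence there is a constant $c_\theta$ such that
\begin{equation}\label{dom}
0\le P_1\le V,\qquad P_2^\top P_2\le c_\theta V\qquad\text{on }\cK_\theta.
\end{equation}
We write $\dot E$ and $\dot V$ for the derivatives of $E$ and $V$ along the vector field $(\cF_1,\cF_2)$, regarded as functions on $\cX$.

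\begin{lemma}\label{ineq}
On $\cX$ we have
\begin{equation}\label{Edot}
\dot E\le\cL_\Th E-\alpha E+L(\Th,P_2).
\end{equation}
For each $\theta\in(0,1]$ there is $\lambda>0$ such that, on $\cK_\theta$ and for every $K\in\dbR^{k\times n}$,
\begin{equation}\label{Vdot}
\dot V\le\cL^\lambda_KV+\lambda(I+K^\top K).
\end{equation}
The same $\Gamma,\alpha,\lambda$ serve when $(\hA,\hB)$ is replaced by $\sigma(\hA,\hB)$ with $0\le\sigma\le1$.
\end{lemma}

\begin{proof}
With $u=\Th x$, $y=P_2x$ and $z=P_2C_\Th x$, we have
\[
(\dot E-\cL_\Th E)[x]=2\langle\Gamma y,\hA x+\hB u+\hC y+\hD z\rangle-\Gamma[z].
\]
So \eqref{Edot} follows from \eqref{LMI}. Next, $\dot V[x]=\mathcal H(x,\Th x)$, where
\begin{align*}
\mathcal H(x,u)={}&2\langle Vx,Ax+Bu\rangle+\Sigma[Cx+Du]+Q[x]+R[u]+M[P_2x]\\
&+2\big\langle G_2P_2x,\ \hA x+\hB u+\hC P_2x+\hD P_2(Cx+Du)\big\rangle.
\end{align*}
This function is strictly convex in $u$, and \eqref{gain} says that $\Th x$ is its minimizer. Thus $\dot V[x]\le\mathcal H(x,Kx)$. By \eqref{dom} and Young's inequality, there is $\lambda>0$ such that on $\cK_\theta$,
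\[
\mathcal H(x,u)\le2\langle Vx,Ax+Bu\rangle+\lambda\big(V[x]+V[Cx+Du]+|x|^2+|u|^2\big).
\]
This proves \eqref{Vdot}. For the last assertion, apply \eqref{LMI} to $(\sigma x,\sigma u,y,z)$, and note that the bound on $\mathcal H$ is uniform in $\sigma$.
\end{proof}

\begin{proposition}\label{global}
Under (H1)--(H2), for every plant and all $P(0)\in\cX$, the solution of \eqref{ERE} exists for all $\tau\ge0$, and $P_1(\tau)>0$ for $\tau>0$. The set $\cK_1$ is positively invariant and absorbs every bounded subset of $\cX$ in finite time.
\end{proposition}

\begin{proof}
The vector field is smooth near $\cX$. Since $L\ge Q>0$, Lemma \ref{comp} gives $P_1(\tau)>0$ for $\tau>0$, as long as the solution exists. Solutions that start in a compact subset of $\cX$ exist on a common interval $[0,\tau_0]$. By compactness, at time $\tau_0$ they all lie in one set $\cK_{\theta_0}$.

Put $\theta(\tau)=\min\{1,\theta_0e^{\alpha(\tau-\tau_0)}\}$ and $U=P_1-\theta E$. By \eqref{Edot},
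\[
\dot U-\cL_\Th U\ge(1-\theta)L+(\alpha\theta-\dot\theta)E\ge0.
\]
Hence $P(\tau)\in\cK_{\theta(\tau)}\subset\cK_{\theta_0}$ for $\tau\ge\tau_0$. By \eqref{Vdot} with $K=0$ and Lemma \ref{comp}, $V$ is bounded by the solution of a linear equation. By \eqref{dom}, there is no blow-up. Finally, $\theta(\tau)=1$ after a finite time, and the same computation with $\theta\equiv1$ shows that $\cK_1$ is positively invariant.
\end{proof}

\begin{remark}
Proposition \ref{global} allows $G_2=0$. Example 1.1 of \cite{LMW} asserts blow-up in a case with $G_2=Q=0$, but its solution is global. In the time-to-go it reads $\dot P_1=2eP_2^2-P_1^2$, $\dot P_2=-P_1P_2$, $P(0)=(1,1)$, so that $0<P_2\le1$ and $0<P_1\le\sqrt{2e}$. The theorems of \cite{LMW} do not depend on that example.
\end{remark}

The next lemma shows that, for a stable backward system, all the long-time dynamics of the ERE are visible in the gain.

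\begin{lemma}\label{observe}
Let (H1) hold and let the backward system be stable. Two solutions that lie in a compact invariant set $\cA\subset\cX$ and have the same gain on $(-\infty,0]$ coincide. In particular, a bounded solution whose gain converges tends to a rest point.
\end{lemma}

\begin{proof}
By Proposition \ref{global}, $P_1$ is uniformly positive definite on $\cA$. Choose $a>0$ with $aP_1\le Q$ on $\cA$. Let $P,P'$ be the two solutions. Then $Z=e^{-a\tau}P_1$ satisfies $\dot Z\ge\cL_\Th Z$. Suppose that $U$ is bounded and $\dot U\le\cL_\Th U$ on $(-\infty,0]$. Lemma \ref{comp} gives $U(\tau)\le{\rm const}\cdot e^{-a(\tau-\tau_1)}P_1(\tau)$ for all $\tau_1<\tau$. Letting $\tau_1\to-\infty$, we get $U\le0$.

By \eqref{LMI0}, this applies to $U=(P_2-P_2')^\top\Gamma(P_2-P_2')$, so $P_2=P_2'$. It then applies to $U=\pm(P_1-P_1')$, so $P_1=P_1'$. For the last assertion, take $\cA$ to be the $\omega$-limit set. The gain is constant on it, so it is a single point.
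\end{proof}

\subsection{Proof of Theorem \ref{Th1}}

{\bf Step 1.} We prove that (i) implies (ii), (iii) and (iv). Take $\lambda$ from Lemma \ref{ineq} for $\theta=1$, and then $K,\Pi$ from Lemma \ref{robust}. On $\cK_1$, inequality \eqref{Vdot} reads $\dot V\le\cL_K^\lambda(V-\lambda\Pi)$. Also $\cL_K^\lambda\Pi\le-a\Pi$ with $a=1/|\Pi|$. So, if $P(\tau_1)\in\cK_1$ and $V(\tau_1)\le(\lambda+\rho)\Pi$ with $\rho\ge0$, Lemma \ref{comp} yields
\begin{equation}\label{uniform}
V(\tau)\le\big(\lambda+\rho e^{-a(\tau-\tau_1)}\big)\Pi,\qquad\tau\ge\tau_1.
\end{equation}
Together with Proposition \ref{global}, this shows that $\{P\in\cK_1:V\le(\lambda+1)\Pi\}$ absorbs every bounded set. This set is compact by \eqref{dom}, so its $\omega$-limit set is a compact global attractor. This proves (ii), and (ii) implies (iii).

The set $\{P\in\cK_1:V\le\lambda\Pi\}$ contains $0$ and is compact. It is positively invariant by \eqref{uniform}. It is convex, because $E[x]$ and $V[x]$ are convex functions of $P$ for each $x$. By Brouwer's theorem, it contains a fixed point of the time-$1/j$ map for each $j\ge1$. Any limit point of these is a rest point. This proves (iv). At any rest point in $\cX$, we have $P_1>0$ by Proposition \ref{global}, and $\cL_\Th P_1\le-Q$. So its gain is a stabilizer.

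\smallskip
{\bf Step 2.} Suppose that a proper subspace $S$ satisfies \eqref{inv}. We show that (iii) and (iv) fail, with identity matrices as weights. Choose a surjection $H_0\in\dbR^{m_0\times n}$ with kernel $S$. By \eqref{inv}, the map $(x,u)\mapsto H_0(Ax+Bu)$ vanishes on the kernel of $(x,u)\mapsto(H_0x,H_0(Cx+Du))$. So it factors through the latter map. Hence there are matrices $\hC_0,\hD_0$ such that
\[
\mathcal S_\Th H_0=0\quad\text{for all }\Th,\qquad\text{where }\ \mathcal S_\Th\Delta=\Delta A_\Th+\hC_0\Delta+\hD_0\Delta C_\Th.
\]
For the backward system $(0,0,\hC_0+I,\hD_0)$ and $H=H_0$, we get $P_2(\tau)=e^\tau H_0$. Thus (iii) fails.

Now take $m_0n$ independent blocks $(\hA_j,0,\hC_0,\hD_0)$, where the $\hA_j$ form a basis of $\dbR^{m_0\times n}$. At a rest point, every $\hA_j$ would lie in the range of $\mathcal S_\Th$. This is impossible, since $\mathcal S_\Th$ has a non-trivial kernel. Thus (iv) fails.

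\smallskip
{\bf Step 3.} Let $C=D=0$, and suppose that the plant is not controllable. We violate (iii) with a stable backward system. By Proposition \ref{global} and \eqref{dom}, it suffices to find an unbounded solution. Take $Q=I$, $R=I$, $N=0$ and $\hD=0$.

If the plant is not stabilizable, take $\hA=0$, $\hB=0$, $\hC=-I$ and $P(0)=0$. Then $P_2=0$, and $P_1$ is the unbounded solution of the classical Riccati equation.

If $B=0$, take $m=2$, $G_2=M=I$, $\hA=0$, and
\[
\hC=a\begin{pmatrix}1&-2\\2&-2\end{pmatrix},\qquad \hB\hB^\top={\rm diag}(0,3a),\qquad a>0.
\]
Then $\hC$ is Hurwitz and $\dot P_2=P_2A+(\hC-\hB\hB^\top)P_2$. The matrix $\hC-\hB\hB^\top$ has determinant $-a^2$, so it has a positive eigenvalue proportional to $a$. For large $a$, some solution is unbounded.

In the remaining case, use Subsection \ref{sub-filter} with $\gamma=1$, one real filter with $\lambda_1=-1$ and $g_1=a^2$, and $M[Y]=(Y_0+Y_1)^2$. Let $S$ be the reachable subspace of $(A,B)$, and write matrices in blocks with respect to $S\oplus S^\perp$. Then $F_{21}=0$, and the range of $B$ lies in $S$. With $U=P_1-V_0$ and $p_0=\beta$, equation \eqref{filterERE} becomes
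\begin{align*}
\dot U&=UF+F^\top U-UBB^\top U+\beta p_1^\top+p_1\beta^\top+p_1p_1^\top,\\
\dot p_1&=(F^\top-UBB^\top-I)p_1+a^2U\beta.
\end{align*}
The subspace $\{U_{11}=0,\ p_1\in S^\perp\}$ is invariant. On it, with $p_1=aq$,
\[
\dot U_{21}=U_{21}F_{11}+F_{22}^\top U_{21}+a\,q\beta^\top,\qquad \dot q=(F_{22}^\top-I)q+a\,U_{21}\beta.
\]
The map $(U_{21},q)\mapsto(q\beta^\top,U_{21}\beta)$ has the eigenvalue $1$. So for large $a$, this closed linear system has unbounded solutions. Their initial values can be taken so small that $V_0+U(0)>0$. This completes the proof. \qed

\section{Existence of stationary equilibria}\label{sec4}

In this section, (H1) and (H3) hold and the backward system is stable. Let $\Th$ be a stabilizer. The linear equation
\begin{equation}\label{Sylv}
P_2A_\Th+\hA_\Th+\hC P_2+\hD P_2C_\Th=0
\end{equation}
has a unique solution $P_2^\Th$. Indeed, if $\Delta$ solves the homogeneous equation, then \eqref{LMI0} gives $\cL_\Th(\Delta^\top\Gamma\Delta)\ge0$, and \eqref{maxp} gives $\Delta=0$. Put $L^\Th=L(\Th,P_2^\Th)$ and
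\[
\Psi(s)=\int_0^\infty w(s+r)\,e^{r\cL_\Th}L^\Th\,dr,\qquad P_1^\Th=\Psi(0),\qquad P^\Th=(P_1^\Th,P_2^\Th).
\]
The function $\Psi$ is bounded, non-increasing and continuously differentiable, and
\begin{equation}\label{Psi}
\Psi'(s)+\cL_\Th\Psi(s)+w(s)L^\Th=0.
\end{equation}
Let $\mathcal T(\Th)$ be the gain \eqref{gain} of $P^\Th$.

\begin{proposition}\label{verif}
A stabilizer $\Th$ is a stationary equilibrium if and only if $\mathcal T(\Th)=\Th$. If $w\equiv1$, the stationary equilibria are exactly the gains of the rest points of \eqref{ERE} in $\cX$.
\end{proposition}

\begin{proof}
By time invariance, take $t=0$. Write $P=P^\Th$, $\chi=\chi_{[0,\e)}$ and $B_1=P_2B+\hB+\hD P_2D$. Let $y(\cdot)$ solve $-\dot y=\hC y+B_1v\chi$, with $y=0$ on $[\e,\infty)$. By \eqref{Sylv}, the backward state under $u^\e$ is
\[
Y=P_2X^\e+y,\qquad Z=P_2(C_\Th X^\e+Dv\chi).
\]
Here $y=O(\e)$ and $y(0)=\e B_1v+O(\e^2)$. It\^o's formula for $\Psi(s)[X^\e(s)]$ and \eqref{Psi} give
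\[
\dbE\int_0^\infty wL^\Th[X^\e]\,ds=P_1[x]+\dbE\int_0^\e\big\{2\langle(B^\top\Psi+D^\top\Psi C_\Th)X^\e,v\rangle+\Psi[Dv]\big\}ds.
\]
The other terms of the running cost are supported in $[0,\e]$, and those that contain $y$ contribute $O(\e^2)$. Hence the quotient in \eqref{spike} converges to
\begin{align*}
&\big\langle(R\Th+B^\top P_1+D^\top\Sigma C_\Th+B_1^\top G_2P_2)x,v\big\rangle+\tfrac12(R+D^\top\Sigma D)[v]\\
&\qquad=\big\langle(R+D^\top\Sigma D)(\Th-\mathcal T(\Th))x,v\big\rangle+\tfrac12(R+D^\top\Sigma D)[v].
\end{align*}
This is non-negative for all $x,v$ if and only if $\mathcal T(\Th)=\Th$.

If $w\equiv1$, then $\Psi$ is constant, and $P^\Th$ is the unique solution of \eqref{Sylv} and $\cL_\Th P_1+L(\Th,P_2)=0$. Since the gain of a rest point in $\cX$ is a stabilizer, the second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th2}]
For $\sigma\in[0,1]$, replace $(\hA,\hB)$ by $\sigma(\hA,\hB)$ and $w$ by $1-\sigma+\sigma w\ge w$. This gives a continuous homotopy $\mathcal T_\sigma$ on the open set $\mathcal O$ of stabilizers, with $\mathcal T_1=\mathcal T$.

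\smallskip
{\bf Step 1.} We bound the fixed points. Let $\mathcal T_\sigma(\Th)=\Th$ and $P=P^\Th$. Then $\cF_2(P)=0$, and $\cF_1(P)=-\Psi'(0)\ge0$ by \eqref{Psi}. Hence $\dot E=0$ and $\dot V\ge0$ at $P$. By \eqref{Edot}, $(\alpha-\cL_\Th)E\le L^\Th$. Therefore
\[
E\le\int_0^\infty e^{-\alpha r}e^{r\cL_\Th}L^\Th\,dr\le\theta^{-1}P_1,\qquad\theta:=\inf_{r\ge0}e^{\alpha r}w(r).
\]
By (H3), $\theta\in(0,1]$, and so $P\in\cK_\theta$. Take $\lambda$ from Lemma \ref{ineq} and $K,\Pi$ from Lemma \ref{robust}; they do not depend on $\sigma$ or $\Th$. Then $0\le\dot V\le\cL_K^\lambda(V-\lambda\Pi)$, and \eqref{maxp} gives $V\le\lambda\Pi$. By \eqref{dom} and \eqref{gain}, $P$ and $\Th$ are uniformly bounded.

\smallskip
{\bf Step 2.} The fixed points stay away from the boundary of $\mathcal O$. Let $\Th_*$ be a limit of fixed points. Since $L^\Th\ge Q>0$, Step 1 and Fatou's lemma give
\[
\int_0^\infty w(r)\,{\rm tr}\big(e^{r\cL_{\Th_*}}I\big)dr<\infty.
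\]
As $w$ is not integrable, $e^{r\cL_{\Th_*}}I\le\frac12I$ for some $r>0$. Since $e^{r\cL_{\Th_*}}$ preserves order, its norm is at most $\frac12$. Thus $\Th_*\in\mathcal O$. So the pairs $(\sigma,\Th)$ with $\mathcal T_\sigma(\Th)=\Th$ form a compact subset of $[0,1]\times\mathcal O$. The Brouwer degree of ${\rm id}-\mathcal T_\sigma$ at $0$, on a relatively compact open subset of $\mathcal O$ that contains all fixed points, is therefore independent of $\sigma$.

\smallskip
{\bf Step 3.} For $\sigma=0$, we have $P_2^\Th=0$ and no discounting. The gain of the classical algebraic Riccati equation is a fixed point. If $\Th_*$ is any fixed point, then $\cR(P_1^{\Th_*})=0$. For every $\Th\in\mathcal O$, this gives $\cL_\Th(P_1^{\Th_*}-P_1^\Th)\ge0$, and so $P_1^{\Th_*}\le P_1^\Th$. Hence the fixed point is unique. Moreover, the smooth map $\Th\mapsto P_1^\Th$ has zero derivative at $\Th_*$, and so does $\mathcal T_0$. The degree is therefore $1$. Consequently $\mathcal T_1$ has a non-empty compact set of fixed points, and Proposition \ref{verif} completes the proof.
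\end{proof}

\section{Realization of smooth flows by the ERE}\label{sec5}

\subsection{Resonant quadratic systems}

Let $\Lambda\in\mathbb N$ and $\cI=\{\pm1,\dots,\pm\Lambda\}$. For $a\in\dbC^\Lambda$, put $a_{-j}=\overline{a_j}$. A \emph{resonant quadratic system} is an equation
\begin{equation}\label{wave}
\dot a_j=\mu_ja_j+\sum_{h,l\in\cI,\ h+l=j}\sigma_{hl}\,a_ha_l,\qquad1\le j\le\Lambda,
\end{equation}
with $\mu_j\in\dbR$ and $\sigma_{hl}=\sigma_{lh}\in\dbC$. We think of $j$ as a frequency. There is only one variable for each frequency, and a given product can enter only one equation. Nevertheless, these systems realize every flow, up to one angle.

\begin{proposition}\label{circuit}
Let $\cM,f,\e$ be as in Theorem \ref{Th3}. Some system \eqref{wave} realizes the field $(f,0)$ on $\cM\times\dbT$ within $\e$, with a readout that satisfies
\begin{equation}\label{equiv}
\pi(a)=(\zeta,\phi)\quad\Longrightarrow\quad\pi\big((e^{\ii j\theta}a_j)_j\big)=(\zeta,\phi+\theta).
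\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1.} We reduce to a polynomial field. Embed $\cM$ smoothly in some $\dbC^d$, and let $\pi_0$ be the nearest-point retraction of a tubular neighborhood onto $\cM$. The field $f(\pi_0z)-\lambda(z-\pi_0z)$ equals $f$ on $\cM$. Its second term contributes $-\lambda I$ to the linearization on the normal bundle. So $\cM$ is normally attracting for large $\lambda$. By the Weierstrass theorem in $C^1$ and Lemma \ref{ops}(i), there is a field $g$ on $\dbC^d$, polynomial in $z$ and $\bar z$, that realizes $f$ within $\e$ with readout $\pi_0$.

Since $4xy=(x+y)^2-(x-y)^2$, the field $g$ can be computed by a finite program of the following form. The inputs are $z_1,\dots,z_d$. For $d<l\le d'$, the variable $z_l$ is given by one of the rules
\[
\text{(a)}\quad z_l=\alpha_l+\sum_{h<l}(\alpha_{lh}z_h+\alpha_{lh}'\bar z_h),\qquad\qquad\text{(b)}\quad z_l=z_{l-1}^2.
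\]
For $l\le d$, the component $g_l$ is a variable $z_{o(l)}$ of type (a), with $o(l)>d$.

\smallskip
{\bf Step 2.} We assign a frequency $\nu_l$ to each variable $z_l$. Put $\nu_1=4$. For $l>1$, put $\nu_l=2\nu_{l-1}$ if $z_l$ is of type (b), and $\nu_l=4\nu_{l-1}$ otherwise. Let $\Lambda=2\nu_{d'}$. Call $j\in\{1,\dots,\Lambda\}$ a \emph{carrier} if it is not one of the $\nu_l$. Since the $\nu_l$ are powers of two and are at least $4$, we have two facts.
\begin{itemize}
\item The frequencies $1$ and $2$ are carriers. Each carrier $j\ge2$ is a sum $j'+j''$ of two smaller carriers. Take $(j-1)+1$, unless $j-1$ is some $\nu_l$; in that case take $(j-2)+2$.
\item If $z_l$ is of type (a) and $h<l$, then $\nu_h\le\nu_l/4$. So $\nu_l\pm\nu_h$ and $\nu_l-1$ are not powers of two, and they are carriers.
\end{itemize}
For $\kappa_0,\eta>0$, consider the system
\begin{align*}
\dot a_1&=\kappa_0(a_1-a_2a_{-1}),\\
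\dot a_{\nu_l}&=a_{\nu_{o(l)}}\,a_{\nu_l-\nu_{o(l)}},&&l\le d,\\
\eta\dot a_j&=-a_j+a_{j'}a_{j''},&&j\ge2\text{ a carrier},\\
\eta\dot a_{\nu_l}&=-a_{\nu_l}+\alpha_la_{\nu_l-1}a_1+\sum_{h<l}\big(\alpha_{lh}a_{\nu_l-\nu_h}a_{\nu_h}+\alpha'_{lh}a_{\nu_l+\nu_h}a_{-\nu_h}\big),&&z_l\text{ of type (a)},\\
\eta\dot a_{\nu_l}&=-a_{\nu_l}+a_{\nu_{l-1}}^2,&&z_l\text{ of type (b)}.
\end{align*}
There is one equation for each frequency, and the indices of every product add up to that frequency. So this is a system of the form \eqref{wave}.

\smallskip
{\bf Step 3.} Order the fast variables by listing first the carriers and then the $\nu_l$ with $l>d$, each group in increasing order. The fast equations are then triangular, and their Jacobian is $-I$ plus a nilpotent matrix. At $\eta=0$, they determine the fast variables as polynomials in the slow variables and their conjugates. In particular, $a_j=a_1^j$ for every carrier.

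Write $a_1=\rho e^{\ii\phi}$ and $a_{\nu_l}=z_le^{\ii\nu_l\phi}$. When $\eta=0$ and $\rho=1$, the last two groups of equations are exactly the rules (a) and (b). Hence the reduced system has the form
\[
\dot\rho=\kappa_0\rho(1-\rho^2),\qquad\dot\phi=0,\qquad\dot z=\tilde g(z,\rho),\qquad z\in\dbC^d,
\]
where $\tilde g$ is a polynomial independent of $\kappa_0$, and $\tilde g(z,1)=g(z)$. The field $(g,0)$ on $\dbC^d\times\dbT$ realizes $(f,0)$ within $\e$. Apply Lemma \ref{ops}(ii) first to $\rho$, fixing a large $\kappa_0$, and then to the fast variables, fixing a small $\eta$. The resulting readout is
\[
\pi(a)=\Big(\pi_0\big((a_{\nu_l}e^{-\ii\nu_l\phi})_{l\le d}\big),\ \phi\Big),\qquad\phi=\arg a_1,
\]
and it satisfies \eqref{equiv}.
\end{proof}

\subsection{Proof of Theorem \ref{Th3}}

Take $\beta,V_0,\Th_0,F$ from Subsection \ref{sub-filter}. The operator $\cL=\cL_{\Th_0}$ is Hurwitz. Fix the system \eqref{wave} given by Proposition \ref{circuit}. We choose five more parameters in the order $c,\kappa,\omega,\gamma,\delta$. Each one is fixed before the next is chosen.

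\smallskip
{\bf Step 1: choice of $c$.} Define $s_{hl}=s_{lh}$ for $h,l\in\cI$ by
\[
s_{hl}=c\,\sigma_{hl}\quad\text{and}\quad s_{-h,-l}=c\,\overline{\sigma_{hl}}\quad\text{if }1\le h+l\le\Lambda,\qquad s_{h,-h}=1,
\]
and $s_{hl}=0$ if $|h+l|>\Lambda$. The real quadratic form
\begin{equation}\label{form}
\mathfrak s(y)=\sum_{h,l\in\cI}s_{hl}\,y_hy_l=2|y|^2+O(c)|y|^2,\qquad y\in\dbC^\Lambda,
\end{equation}
is positive definite for small $c>0$. Consider the following system for $(a,U)\in\dbC^\Lambda\times\dbS^n$:
\begin{equation}\label{S1}
\dot a_j=c\mu_ja_j+\sum_{h+l=j}s_{hl}a_ha_l,\qquad\dot U=\cL U+2|a|^2\beta\beta^\top.
\end{equation}
In the time $c\tau$, the first equation is \eqref{wave}, and $U$ is a fast variable. By Lemma \ref{ops}(ii), we can fix $c>0$ so that \eqref{form} is positive definite and \eqref{S1} realizes $(cf,0)$ within $c\e$.

\smallskip
{\bf Step 2: choice of $\kappa$.} For $\kappa>0$, put $\ell_j=\ell_{-j}=\kappa+\frac12(c\mu_j-\beta^\top F\beta)$. For $q_1,\dots,q_\Lambda\in\dbC^n$, with $q_{-j}=\overline{q_j}$, consider
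\begin{equation}\label{S2}
\begin{cases}
\displaystyle\dot q_j=(F^\top-2\kappa I)q_j+\ell_j(I+\beta\beta^\top)q_j+\sum_{h+l=j}s_{hl}\,q_h\,(\beta^\top q_l),\\
\displaystyle\dot U=\cL U+\sum_{h\in\cI}q_hq_{-h}^\top.
\end{cases}
\end{equation}
Write $q_j=a_j\beta+q_j^\perp$, where $\beta^\top q_j^\perp=0$. By the choice of $\ell_j$,
\begin{align*}
\dot a_j&=c\mu_ja_j+\sum_{h+l=j}s_{hl}a_ha_l+\beta^\top F^\top q_j^\perp,\\
\dot q_j^\perp&=-\kappa q_j^\perp+\text{a polynomial that does not depend on $\kappa$}.
\end{align*}
So the $q_j^\perp$ are fast variables as $\kappa\to\infty$, and the reduced system is \eqref{S1}. By Lemma \ref{ops}(ii), we can fix $\kappa$ so that \eqref{S2} realizes $(cf,0)$ within $c\e$, with readout $\pi((\beta^\top q_j)_j)$.

\smallskip
{\bf Step 3: choice of $\omega$.} Define the real symmetric matrix
\[
\cW(q)=\sum_{h\in\cI}\ell_h(\beta q_h^\top+q_h\beta^\top)+\sum_{h,l\in\cI}s_{hl}\,q_hq_l^\top.
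\]
For $U\in\dbS^n$ and $r_1,\dots,r_\Lambda\in\dbC^n$, consider
\begin{equation}\label{S3}
\dot U=\cL U+\cW(q),\qquad\dot r_j=(F^\top-2\kappa I)r_j+\ii j\omega\,q_j,\qquad q_j:=r_j+U\beta.
\end{equation}
In the coordinates $z=(q,U)$, the second equation becomes
\[
\dot q_j=\ii j\omega\,q_j+(F^\top-2\kappa I)(q_j-U\beta)+\{\cL U+\cW(q)\}\beta.
\]
Thus \eqref{S3} has the form $\dot z=\omega Jz+g_0(z)$, where $J(q,U)=((\ii jq_j)_j,0)$ and the polynomial $g_0$ does not depend on $\omega$.

Assign the frequency $h$ to $q_h$ and the frequency $0$ to $U$. Averaging keeps the terms of total frequency $j$ in the equation for $q_j$, and those of total frequency $0$ in the equation for $U$. Since $|\beta|=1$, the average of $g_0$ is exactly the field \eqref{S2}. By \eqref{equiv}, the readout of Step 2 satisfies the hypothesis of Lemma \ref{ops}(iii). So we can fix $\omega$ such that \eqref{S3} realizes $(cf,\omega)$ within $c\e$.

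\smallskip
{\bf Step 4: choice of $\gamma$.} Add two variables $r_0,r_*\in\dbR^n$, and consider
\begin{equation}\label{S4}
\begin{cases}
\dot U=\cL U+\beta r_0^\top+r_0\beta^\top+\cW\big((r_j+r_*)_j\big),\\
\dot r_j=(F^\top-2\kappa I)r_j+\ii j\omega\,(r_j+U\beta),\qquad1\le j\le\Lambda,\\
\dot r_*=F^\top r_*-\gamma(r_*-U\beta),\qquad\dot r_0=(F^\top-\gamma I)r_0.
\end{cases}
\end{equation}
As $\gamma\to\infty$, the new variables are fast, with limits $r_*=U\beta$ and $r_0=0$. The reduced system is \eqref{S3}. By Lemma \ref{ops}(ii), we can fix $\gamma$ so that \eqref{S4} realizes $(cf,\omega)$ within $c\e$.

\smallskip
{\bf Step 5: choice of $\delta$.} We now define the control problem. The backward system has dimension $m=2\Lambda+2$. It consists of the component $Y_0$ in \eqref{Y0}, a real filter $Y_*$, and complex filters $Y_1,\dots,Y_\Lambda$. Their parameters in \eqref{Yj} are
\[
(\lambda_*,g_*)=(-\gamma,\gamma),\qquad(\lambda_j,g_j)=(\ii j\omega-2\kappa,\ \ii j\omega).
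\]
This system is stable. Put $\tilde Y_j=Y_j+Y_*$ and $\tilde Y_{-j}=\overline{\tilde Y_j}$. Take $N=G_2=0$ for the moment, and
\[
M[Y]=Y_0^2+Y_*^2+2Y_0\sum_{h\in\cI}\ell_h\tilde Y_h+\delta^{-1}\mathfrak s(\tilde Y).
\]
The variables $(Y_0,Y_*,\tilde Y)$ are linear coordinates on $\dbR^m$, and $\mathfrak s$ is positive definite. So $M>0$ for small $\delta>0$.

The ERE is \eqref{filterERE}. With $\tilde p_j=p_j+p_*$ and $\tilde p_{-j}=\overline{\tilde p_j}$, we have
\[
P_2^\top MP_2=p_0p_0^\top+p_*p_*^\top+\sum_{h\in\cI}\ell_h(p_0\tilde p_h^\top+\tilde p_hp_0^\top)+\delta^{-1}\sum_{h,l\in\cI}s_{hl}\,\tilde p_h\tilde p_l^\top.
\]
Make the affine change of variables
\[
P_1=V_0+\delta U,\qquad p_0=\beta+\delta r_0,\qquad p_*=\delta r_*,\qquad p_j=\delta r_j.
\]
As $\delta\to0$, the following limits hold in $C^1$ on bounded sets:
\begin{gather*}
A_\Th\to F,\qquad\delta^{-1}\{\cR(V_0+\delta U)+\beta\beta^\top\}\to\cL U,\\
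\delta^{-1}\{P_2^\top MP_2-\beta\beta^\top\}\to\beta r_0^\top+r_0\beta^\top+\cW\big((r_j+r_*)_j\big).
\end{gather*}
Hence, in the new variables, the vector field of the ERE converges to \eqref{S4} in $C^1$ on bounded sets. By Lemma \ref{ops}(i), for small $\delta$ the ERE realizes $(cf,\omega)$ within $c\e$. This is \eqref{normal}. Since $V_0>0$, for small $\delta$ the manifold lies in the interior of $\cX$.

Finally, near this manifold the vector field \eqref{ERE} depends smoothly on all coefficients and weights. By Lemma \ref{ops}(i), the conclusion persists under small perturbations of them. In particular, we may replace $N$ and $G_2$ by small positive multiples of the identity. \qed

\subsection{Proof of Corollary \ref{chaos}}

Let $f$ generate the suspension flow $\varphi_t$ of a hyperbolic automorphism of the two-torus. It has no zeros, and it has a continuous unstable line field. Fix a narrow field of cones around this line in the tangent bundle of $\cM\times\dbT$. For some $t_0>0$, the derivative of $\varphi_{t_0}\times{\rm id}$ maps the cones strictly into themselves and expands their vectors by a factor larger than $2$.

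Consider \eqref{normal} in the time $c\tau$. On $[0,t_0]$, the component $\zeta$ stays within $O(\e)$ of an orbit of $f$, and the constant $\omega$ does not enter the variational equation. So the derivative of the time-$t_0$ map $\psi$ is within $O(\e)$ of $D\varphi_{t_0}\times1$, uniformly in $c$ and $\omega$. Choose $\e$ so small that $\psi$ has the same two cone properties and that $f+e_1$ has no zeros. Apply Theorem \ref{Th3} with this $\e$, and let $\cN$ be the resulting manifold. Its existence is an open condition on the data.

Vectors in the cones grow at least like $2^j$ under $\psi^j$. So every orbit in $\cN$ has a positive Lyapunov exponent. A short $C^1$ curve tangent to the cones has length comparable to the distance between its endpoints, and one iteration multiplies its length by a factor between $2$ and $\|D\psi\|_\infty$. Divide one sufficiently short curve of this kind into $2^j$ arcs of equal length. Any two division points are then separated by a fixed distance at some iterate between $0$ and $j$. Hence the topological entropy of $\psi$ is at least $\log2$.

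Solutions that start near $\cN$ are attracted to it, and $\cN$ contains no rest point. By Lemma \ref{observe}, their gains do not converge. \qed

\begin{remark}
By Lemma \ref{observe}, the map that sends a point of $\cN$ to the gain along its orbit is a continuous injection into $C(\dbR;\dbR^{k\times n})$, with the topology of locally uniform convergence. It conjugates the flow on $\cN$ to the time shift. So the positive entropy in Corollary \ref{chaos} belongs to the equilibrium strategies themselves.
\end{remark}

\end{document}
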